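# Uniformly Bi-Lipschitz Exponential Maps Force Flatness: The Range of a Standing Assumption for Riemannian Broyden Updates

Claude

*Autonomous unpublished manuscript*

Adly, Ngai and Nguyen analyse Broyden updates for set-valued vector fields under the assumption that the exponential maps are bi-Lipschitz, with uniform constants, up to the injectivity radius. We prove that Euclidean space is the only connected complete finite-dimensional Riemannian manifold with this property, whatever the constants are. No curvature bound, compact quotient or decay at infinity is assumed. We also prove a local version: if the bounds hold at radius $R$ around a point, then the balls about that point of radius $s\ll R$ are almost Euclidean, in volume and in the Gromov-Hausdorff sense. The required ratio $R/s$ is not explicit, but it depends only on the dimension, the constants and the accuracy. Consequently, on every non-Euclidean manifold the initial error allowed by their convergence theorem tends to zero as the neighborhood grows. On non-flat Hadamard manifolds it is $O(1/R)$, and this order is attained.

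*Keywords:* Broyden update, exponential map, bi-Lipschitz map, conjugate points, rigidity, Santaló formula.

*2020 Mathematics Subject Classification:* 53C24, 53C22, 53C65, 65K15.

## 1. Introduction

Throughout, $\mathbb M$ is a smooth, connected, complete Riemannian manifold of finite dimension $n\geqslant2$ (the case $n=1$ is trivial). Its distance is $d$, and its injectivity radius at $p$ is $i_{\mathbb M}(p)$. Given a smooth vector field $\xi$ and a set-valued vector field $\Pi$, let $\bar p$ solve the inclusion
$$0_p\in\xi(p)+\Pi(p).$$

Adly, Ngai and Nguyen [1] carry the Broyden method of [3] over to this problem. They assume that $\xi+\Pi$ is metrically regular with modulus $\kappa$, that $\mathbb D\xi$ is Lipschitz, and that the curvature is bounded near $\bar p$. Their Theorem 4.10 states local linear convergence when the initial operator satisfies
$$\kappa\,\|\mathbb D\xi(p_0)-B_0\|<\frac{\sigma_1}{1+\sigma_2}.\tag{1.1}$$
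Their Theorem 4.16 states superlinear convergence under strong subregularity in addition. The constants in (1.1) come from the following hypothesis.

**Assumption 1.1.** ([1, Assumption 4.1]) There are $\sigma_1,\sigma_2>0$ such that
$$\sigma_1\|u-v\|\leqslant d(\exp_pu,\exp_pv)\leqslant\sigma_2\|u-v\|\tag{1.2}$$
whenever $d(p,\bar p)<i_{\mathbb M}(\bar p)$ and $u,v\in T_p\mathbb M$ have norm less than $i_{\mathbb M}(p)$.

Each half of (1.2) has many curved models. The upper bound, used for Newton's method in [12], holds with $\sigma_2=1$ in nonnegative curvature. The lower bound holds with $\sigma_1=1$ on Hadamard manifolds. One might therefore expect that generous constants admit a large class of curved manifolds, on which (1.1) would be a single tolerance valid at all scales. Our first result rules this out.

**Theorem 1.2.** *Assumption 1.1 holds for some $\bar p,\sigma_1,\sigma_2$ if and only if $\mathbb M$ is isometric to $\mathbb R^n$.*

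The convergence theorems of [1] invoke the assumption in a neighborhood of $\bar p$. If both the base points and the vectors are confined to small sets, then (1.2) is true on every manifold. The question is then how large the neighborhood can be. We say that $(\mathbb M,o)$ has *property* $(A_R)$ if (1.2) holds whenever $d(p,o)<R$ and $\|u\|,\|v\|<R$. Let $\mathbb B(o,s)$ be the closed ball with the distance of $\mathbb M$, and let $\mathbb B^n(s)$ be the closed Euclidean ball.

**Theorem 1.3.** *For all $n\geqslant 2$ and $\sigma_1,\sigma_2,\varepsilon>0$ there is $L=L(n,\sigma_1,\sigma_2,\varepsilon)$ with the following property. If $(\mathbb M,o)$ has dimension $n$ and property $(A_R)$, and $0<s\leqslant R/L$, then*
$$d_{GH}\big(\mathbb B(o,s),\mathbb B^n(s)\big)\leqslant\varepsilon s,\qquad \Big|\frac{\operatorname{vol}\mathbb B(o,s)}{\operatorname{vol}\mathbb B^n(s)}-1\Big|\leqslant\varepsilon .$$

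In contrapositive form, this is a lower bound for the distortion of exponential maps. A definite deviation from Euclidean geometry at scale $s$ forces $\sigma_2/\sigma_1\to\infty$ as $R/s\to\infty$, uniformly over all manifolds of dimension $n$. The right-hand side of (1.1) then tends to zero. This limits the hypothesis and the guarantee in [1]. It does not say that the algorithm itself diverges.

Both theorems belong to the rigidity theory of manifolds without conjugate points. Tori without conjugate points are flat, by Hopf [16] in dimension two and Burago and Ivanov [5] in general; see also Croke and Kleiner [11]. Croke [10] proved a volume rigidity theorem for universal covers of closed manifolds. For planes, Burns and Knieper [6] obtained flatness from a strong form of the parallel axiom, and further results are in [4, 14]. The case $n=2$ of Theorem 1.2 is very close to [6], and we do not claim it as new.

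In higher dimensions and without a compact quotient, the results known to us require control at infinity. The metric is Euclidean outside a compact set in [9] and asymptotically Euclidean in [15]. In [17] it has integrable Ricci curvature and zero total scalar curvature. Condition (1.2) prescribes no such behavior. Conclusions like that of Theorem 1.3 follow from Anderson and Cheeger [2] when the injectivity radius and the Ricci curvature are bounded below, whereas here no curvature bound is available.

The proof follows a pattern familiar from Cheeger and Colding [7]: a monotone quantity is almost constant on a long range of scales, and there the manifold resembles a cone. Our quantity is built from Santaló's formula, used in the spirit of Croke [8], and from Clairaut's integral. On the limit cone, (1.2) makes the harmonic oscillator a free Lipschitz circle action on $S^{2n-1}$. The volume density of the cone is then a mapping degree, and it equals one. This step adapts the idea behind the volume theorems of Weinstein [20] and Yang [22] for manifolds all of whose geodesics are closed.

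Section 2 collects auxiliary facts. Section 3 constructs the monotone quantity, and Section 4 studies the limit spaces. Section 5 proves the two theorems and returns to (1.1).

## 2. Notations and preliminaries

We write $g$ for the metric, $\log_p$ for the local inverse of $\exp_p$, and $m=n-1$. Taking $v=0$ and $u$ small in (1.2) shows that $\sigma_1\leqslant1\leqslant\sigma_2$.

**Lemma 2.1.** *If the lower bound in (1.2) holds at $p$ for all $\|u\|,\|v\|<a$, where $a<\infty$, then $i_{\mathbb M}(p)>a$.*

**Proof.** By continuity, $\exp_p$ is injective on the closed ball of radius $a$, and its differential there has no singular value below $\sigma_1$. A cut point of $p$ is either conjugate to $p$ or joined to $p$ by two minimizing geodesics [13, Chapter 13]. Hence no cut point lies within distance $a$. □

**Lemma 2.2.** *Assume $(A_R)$. Let $x,y,z\in\mathbb B(o,R/20)$, and let $w$ be the midpoint of $x$ and $y$. Then*
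$$\frac{\sigma_1}{\sigma_2^2}\,d(z,w)^2\leqslant\frac12d(x,z)^2+\frac12d(y,z)^2-\frac14d(x,y)^2\leqslant\frac{\sigma_2}{\sigma_1^2}\,d(z,w)^2.\tag{2.1}$$

**Proof.** Call the middle expression $F(z)$. Then $F\geqslant0$, $F(w)=0$ and $\nabla F(z)=-\log_zx-\log_zy$. For any $z\in\mathbb B(o,R/5)$, consider the two points
$$\exp_z(-\log_zx)=\exp_x(2\log_xz),\qquad y=\exp_z(\log_zy)=\exp_x(2\log_xw).$$
Estimating their distance by (1.2), once at $z$ and once at $x$, gives
$$\frac{2\sigma_1}{\sigma_2^2}\,d(z,w)\leqslant\|\nabla F(z)\|\leqslant\frac{2\sigma_2}{\sigma_1^2}\,d(z,w).$$
Integration along the segment from $w$ to $z$ proves the upper bound. For the lower bound, follow the unit-speed descent curve of $F$ from $z$ for $0\leqslant t<d(z,w)$. At time $t$ its distance from $w$ is at least $d(z,w)-t$. Integrate and use $F\geqslant0$. Both curves stay in $\mathbb B(o,R/5)$. □

A *Whitney form* on $\mathbb R^N$ is a differential form which, together with its distributional exterior derivative, has locally bounded coefficients. We use three standard facts. The first two follow by mollification (see [21, Chapters IX and X]), and the third is the weak continuity of wedge products [18].

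- **(W1)** Products of Whitney forms are Whitney forms and obey the Leibniz rule. A compactly supported Whitney $(N-1)$-form $\zeta$ satisfies $\int d\zeta=0$.
- **(W2)** The exterior derivative commutes with pull-back of Whitney forms by locally bi-Lipschitz homeomorphisms, and with pull-back of smooth forms by locally Lipschitz maps.
- **(W3)** If closed, locally uniformly bounded 2-forms $\omega_j$ converge to $\omega$ in distributions, then $\omega_j^k\to\omega^k$ in distributions for every $k$.

**Lemma 2.3.** *Let $(s,w)\mapsto\phi_s(w)$ be a free Lipschitz action of $\mathbb R/2\pi\mathbb Z$ on $S^{2n-1}$. There is a Lipschitz map $\Phi:S^{2n-1}\to S^{2n-1}\subset\mathbb C^n$ of degree $\pm1$ such that $\Phi\circ\phi_s=e^{is}\Phi$.*

**Proof.** Given $w$, choose a smooth function $F$ with $|F(\phi_sw)-e^{is}|<1$ for all $s$. Then $\int_0^{2\pi}e^{-is}F\circ\phi_s\,ds$ is Lipschitz, equivariant, and nonzero at $w$. Finitely many such functions form an equivariant Lipschitz map $\Phi$ into $\mathbb C^K\setminus\{0\}$, with $K\geqslant n$.

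If $K>n$, the set $\mathbb C\,\Phi(S^{2n-1})=[0,\infty)\,\Phi(S^{2n-1})$ has Hausdorff dimension at most $2n<2K$. So some complex line through $0$ misses the image, and projection along it lowers $K$ by one. We repeat until $K=n$, and normalize.

There is also a continuous equivariant map $\Psi$ in the opposite direction. Start by mapping $S^1\subset\mathbb C$ onto an orbit. Suppose $\Psi$ is defined on $S^{2k-1}\subset\mathbb C^k$ with $k<n$. Since $\pi_{2k-1}(S^{2n-1})=0$, it extends to the disc $\{z\in S^{2k+1}:z_{k+1}\in[0,1]\}$, and then equivariantly to $S^{2k+1}$.

The composite $\Phi\circ\Psi$ is a self-map of the Hopf bundle. The induced map of $\mathbb{CP}^{n-1}$ fixes the Euler class, which generates the cohomology ring. Therefore $\deg\Phi\cdot\deg\Psi=1$. □

## 3. A monotone quantity for geodesic balls

Put $e(t)=1-(1-t^2)^{-1/2}$ for $0<t<1$ and $e(t)=1$ for $t\geqslant1$. Define
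$$\psi(x)=x^{-m}\int_0^xmt^{m-1}e(t)\,dt,\qquad\chi(x)=-x\int_0^x\frac{\psi(t)}{t^2}\,dt .$$
The function $\psi$ is continuous, bounded and $O(x^2)$ at zero, and $x\chi'-\chi=-\psi$. For $0<\operatorname{Re}z<2$ we write $\widehat F(z)=\int_0^\infty F(x)x^{-z-1}dx$.

**Lemma 3.1.** *There is a constant $C$ with $0<\chi(x)\leqslant C\min\{x^2,1\}$. Moreover $\widehat\chi$ has no zero on the line $\operatorname{Re}z=1$.*

**Proof.** Analytic continuation of the beta integral and Fubini's theorem give
$$\widehat e(z)=-\frac{\sqrt\pi\,\Gamma(-z/2)}{2\,\Gamma((1-z)/2)},\qquad\widehat\psi(z)=\frac m{m+z}\,\widehat e(z).$$
Thus $\widehat\psi(1)=0$, so that also $\chi(x)=x\int_x^\infty\psi(t)t^{-2}dt$. The two formulas for $\chi$ give the upper bound. They also give positivity, since $\psi$ is negative on $(0,1]$ and increases to $1$ on $[1,\infty)$, and so changes sign once. Finally,
$$\widehat\chi(z)=\frac{\widehat\psi(z)}{1-z}=-\frac{m\sqrt\pi\,\Gamma(-z/2)}{4(m+z)\,\Gamma((3-z)/2)}\neq0.\qquad\square$$

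We put $Q_*=\widehat\chi(1)=\int_0^\infty\chi(1/t)\,dt$.

Assume now $(A_R)$, and set $T=R/3$ and $r=d(o,\cdot)$. Define $f(t)$ by requiring that the sphere $\{r=t\}$ have area $|S^m|f(t)^m$. Then
$$\sigma_1t\leqslant f(t)\leqslant\sigma_2t\quad(0<t\leqslant T),\qquad\lim_{t\to0}f(t)/t=1.\tag{3.1}$$
For a unit vector, let $\theta\in[0,\pi]$ be its angle with $\nabla r$, and let $c=f(r)\sin\theta$. On a rotationally symmetric manifold, $c$ is Clairaut's integral. Let $\Lambda$ be the Liouville measure on the unit vectors over $\{r<T\}$, normalized so that $(r,\theta)$ has distribution
$$m f(r)^m\sin^{m-1}\theta\,d\theta\,dr.\tag{3.2}$$
We disintegrate it over the spheres as $\Lambda=\int_0^T\Lambda_r\,dr$.

A *chord* is a maximal oriented unit-speed geodesic segment in $\{r<T\}$. By Lemma 2.1, geodesics starting in this ball minimize up to length $3T$. So every chord is minimizing and has length at most $2T$. Santaló's formula (see [8]) states that
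$$\int F\,d\Lambda=\int\Big(\int F(\gamma'(t))\,dt\Big)d\mu(\gamma).\tag{3.3}$$
Here $\mu$ is the measure on chords given by the inward flux through $\{r=T\}$. Its total mass is $f(T)^m$.

Let $\rho$ be the minimum of $r$ on a chord. We also regard $\rho$ as a function on unit vectors. Put
$$h(s)=\mu\{\rho\leqslant s\}^{1/m},\qquad b=h(\rho).$$
The vectors with $\rho=s$ lie in the flow-out of $\{r=s,\ \theta=\pi/2\}$, or of the unit sphere at $o$ if $s=0$. These flow-outs are $\Lambda$-null. Hence $h$ is continuous and nondecreasing, with $h(0)=0$ and $h(T)=f(T)$.

A chord with $\rho\leqslant s$ crosses every level in $(s,T)$ at least twice. Apply (3.3) to $|\cos\theta|\,1_{\{\rho\leqslant s\}}$ times an arbitrary nonnegative function of $r$. This gives
$$\int_{\{\rho\leqslant s\}}|\cos\theta|\,d\Lambda_r\geqslant2h(s)^m\quad\text{for a.e. }r\in(s,T).\tag{3.4}$$
The left side is at most $2f(r)^m$. So $h(s)\leqslant f(r)$ for all $r\geqslant s$, and in particular $b\leqslant h(r)\leqslant f(r)$.

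**Proposition 3.2.** *The function*
$$Q(k)=\frac1k\int_0^T\chi\Big(\frac k{f(r)}\Big)dr$$
*is positive and tends to $Q_*$ as $k\to0$. For $0<k<f(T)$,*
$$-Q'(k)\geqslant\frac1{4k^{m+2}}\int_{\{b\leqslant k\}\triangle\{c\leqslant k\}}\frac{|c^2-k^2|}{f(r)^2}\,d\Lambda\geqslant 0.\tag{3.5}$$

**Proof.** The limit follows from the substitution $r=kt$, (3.1) and dominated convergence.

Let $G=\{b\leqslant k\}$ and $A=\{c\leqslant k\}$. Then $G=\{\rho\leqslant s\}$, where $s$ is the largest solution of $h(s)=k$. So $G$ consists of chords of total measure $k^m$, and $\Lambda(G)\leqslant2Tk^m$. By (3.2),
$$\Lambda_r(A)=2\int_0^{\min\{k,f\}}\frac{mt^{m-1}\,dt}{\sqrt{1-t^2/f^2}}=2k^m\big(1-\psi(k/f)\big),\qquad f=f(r).$$
Since $-Q'(k)=k^{-2}\int_0^T\psi(k/f)\,dr$, we obtain
$$-2k^{m+2}Q'(k)=2Tk^m-\Lambda(A)\geqslant\Lambda(G)-\Lambda(A).$$
It remains to prove that, for a.e. $r$,
$$\Lambda_r(G)-\Lambda_r(A)\geqslant\int_{G\triangle A}\frac{|c^2-k^2|}{2f^2}\,d\Lambda_r.\tag{3.6}$$

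If $r\leqslant s$, then $G$ contains the whole level, and $k<c\leqslant f$ on $G\setminus A$. So (3.6) holds.

If $r>s$, then $f\geqslant k$. Put $\tau=(1-k^2/f^2)^{1/2}$. On this level $A=\{|\cos\theta|\geqslant\tau\}$ and $\int_A|\cos\theta|\,d\Lambda_r=2k^m$. By (3.4),
$$\tau\big(\Lambda_r(G)-\Lambda_r(A)\big)\geqslant\int(1_G-1_A)(\tau-|\cos\theta|)\,d\Lambda_r=\int_{G\triangle A}\big|\tau-|\cos\theta|\big|\,d\Lambda_r.$$
When $\tau=0$, this shows that $G\triangle A$ is $\Lambda_r$-null. When $0<\tau\leqslant1$, it gives (3.6), because
$$2\big|\tau-|\cos\theta|\big|\geqslant|\tau^2-\cos^2\theta|=|c^2-k^2|/f^2.\qquad\square$$

**Remark 3.3.** If all distances, including $R$, are divided by $s$, then $Q(k)$ is replaced by $Q(sk)$.

## 4. Limits of manifolds with bi-Lipschitz exponential maps

Fix $n,\sigma_1,\sigma_2$. A sequence $(\mathbb M_j,o_j)$ is *admissible* if it has property $(A_{R_j})$ with $R_j\to\infty$. The objects of Section 3 then carry the index $j$. Statements about $\mathbb M_j$ will concern fixed bounded sets and large $j$.

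We use normal coordinates at $o_j$. Points thus become elements of $\mathbb R^n$, and
$$d_j(0,x)=|x|,\qquad\sigma_1|x-y|\leqslant d_j(x,y)\leqslant\sigma_2|x-y|.$$
For $t\in\mathbb R$ let $\Gamma_j(x,y,t)=\exp_x(t\log_xy)=\Gamma_j(y,x,1-t)$. By (1.2), this map is $d_j$-Lipschitz in $y$ with constant $|t|\sigma_2/\sigma_1$, and in $x$ with constant $|1-t|\sigma_2/\sigma_1$. It is also Lipschitz in $t$.

Along a subsequence, $d_j\to d$ and $\Gamma_j\to\Gamma$ locally uniformly. We call $(d,\Gamma)$ a *limit* of the sequence. It inherits these Lipschitz bounds and the identities
$$d\big(\Gamma(x,y,s),\Gamma(x,y,t)\big)=|s-t|\,d(x,y),\qquad\Gamma\big(x,\Gamma(x,y,\tfrac12),2\big)=y.\tag{4.1}$$
It also satisfies (2.1) with $w=\Gamma(x,y,\frac12)$. In particular, midpoints for $d$ are unique.

**Theorem 4.1.** *For every admissible sequence, $\operatorname{vol}\mathbb B(o_j,1)\to\operatorname{vol}\mathbb B^n(1)$, and every limit satisfies*
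$$|\Gamma(x,y,t)|^2=(1-t)|x|^2+t|y|^2-t(1-t)\,d(x,y)^2\qquad(x,y\in\mathbb R^n,\ t\in\mathbb R).\tag{4.2}$$

Four lemmas prepare the proof. In them we fix a limit, pass to further subsequences freely, and assume that the sequence is *stationary*, meaning that
$$Q_j(k)-Q_j(k')\to0\qquad\text{for all }k,k'>0.$$

**Lemma 4.2.** *There is $\lambda>0$ such that $f_j(r)\to\lambda r$ in $L^1_{loc}$, $Q_j(1)\to Q_*/\lambda$, and*
$$\int_{\{r\leqslant K\}}|r\sin\theta-\rho_j|\,d\Lambda_j\to0\quad\text{for every }K.\tag{4.3}$$

**Proof.** On $\{r\leqslant K\}$, both $b_j$ and $c_j$ lie in $[0,\sigma_2K]$, and the total measure is bounded. Suppose $|b_j-c_j|\geqslant\delta$ at some vector. For every $k$ in the middle third of the interval between these values, the vector lies in the domain of integration in (3.5). Moreover $k\geqslant\delta/3$ and $|c_j^2-k^2|\geqslant\delta^2/9$. Integrating (3.5) gives
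$$\Lambda_j\{r\leqslant K,\ |b_j-c_j|\geqslant\delta\}\leqslant C\,\big|Q_j(\delta/3)-Q_j(\sigma_2K)\big|\to0,$$
with $C$ independent of $j$. Hence
$$\int_{\{r\leqslant K\}}|b_j-c_j|\,d\Lambda_j\to0.\tag{4.4}$$

We have $c_j-b_j\geqslant f_j(r)\sin\theta-h_j(r)$. At a level $r\leqslant K$ where $f_j-h_j\geqslant\delta$, the angles near $\pi/2$ therefore contribute a fixed positive amount to the integral over that level in (4.4). Since $h_j\leqslant f_j$, it follows that $f_j-h_j\to0$ in $L^1_{loc}$.

By Helly's theorem we may assume that $h_j$ converges pointwise to a nondecreasing function $f_\infty$. We may also assume that $f_j\to f_\infty$ a.e. and that $Q_j(1)\to Q_\infty$. Dominated convergence and stationarity yield
$$\frac1k\int_0^\infty\chi\big(k/f_\infty(r)\big)\,dr=Q_\infty\qquad(k>0).$$
Let $w(s)=s^{-1}|\{r:f_\infty(r)\leqslant s\}|$, which lies in $[1/\sigma_2,1/\sigma_1]$. The function $\chi'=(\chi-\psi)/x$ belongs to $L^1(dx/x)$. By Fubini's theorem the last identity becomes
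$$\int_0^\infty\chi'(x)\,w(k/x)\,\frac{dx}x=Q_\infty\qquad(k>0).$$

This is a convolution on the multiplicative group. The Fourier transform of its kernel is $(1+it)\widehat\chi(1+it)$, which never vanishes and equals $Q_*$ at $t=0$. By Wiener's theorem [19, Chapter 9], the translates of such a kernel span a dense subspace of $L^1$. Hence $w=Q_\infty/Q_*$ a.e. Call this constant $1/\lambda$.

Since $f_\infty$ is nondecreasing, $f_\infty(r)=\lambda r$. The monotone functions $h_j$ then converge to $\lambda r$ locally uniformly, and (4.4) gives (4.3). □

By the Gauss lemma, the $g_j$-gradient of $|x|^2/2$ is the position vector $x$. Define
$$D_j(x,y)=g_j(x,\log_xy),\qquad D(x,y)=\tfrac12\big(|y|^2-|x|^2-d(x,y)^2\big).$$

**Lemma 4.3.** *Identity (4.2) holds, and $D_j\to D$ in $L^1_{loc}(\mathbb R^{2n})$.*

**Proof.** Identify $(x,y)$ with the tangent vector $v=\log_xy$. By (1.2), the Liouville measure $d\mathrm{vol}_j(x)\,dv$ is comparable to $dx\,dy$, uniformly in $j$. It is preserved by the geodesic flow
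$$S_j^t(x,y)=\big(\Gamma_j(x,y,t),\Gamma_j(x,y,t+1)\big).$$
Write $\rho_j(x,y)$ for the value of $\rho_j$ at $v/\|v\|$. Since $r^2\sin^2\theta=|x|^2-D_j^2/d_j^2$, (4.3) implies that
$$E_j:=d_j^2\,(|x|^2-\rho_j^2)-D_j^2\to0\quad\text{in }L^1_{loc}(\mathbb R^{2n}).$$
By invariance and Fubini's theorem, we may assume that for a.e. $(x,y)$ the functions $t\mapsto E_j(S_j^t(x,y))$ tend to zero in $L^1_{loc}(\mathbb R)$.

Fix such a pair, with $\ell=d(x,y)>0$. Put $q_j(t)=|\Gamma_j(x,y,t)|^2$ and $q(t)=|\Gamma(x,y,t)|^2$. The minimum defining $\rho_j$ is attained within arc length $2|x|$ of $x$. So $\rho_j^2\to\rho^2:=\min q$, attained at some $t_0$. As $D_j\circ S_j^t=q_j'/2$, we get
$$(q_j')^2\to4\ell^2(q-\rho^2)\quad\text{in }L^1_{loc}(\mathbb R).\tag{4.5}$$
Also $q_j'\to q'$ weakly, so $(q')^2\leqslant4\ell^2(q-\rho^2)$ a.e. Thus $u=(q-\rho^2)^{1/2}$ is $\ell$-Lipschitz. The two functions $\ell t-u(t_0\pm t)$ are therefore nonnegative and nondecreasing for $t\geqslant0$.

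On the other hand, (4.1) and the triangle inequality give
$$\sqrt{q(t_0+t)}+\sqrt{q(t_0-t)}\geqslant2\ell t,$$
and $\sqrt q-u\to0$ at infinity. So both functions vanish, that is, $q(t)=\rho^2+\ell^2(t-t_0)^2$. This proves (4.2) for almost all pairs, and by continuity for all pairs.

The limit in (4.5) now equals $(q')^2$, so $q_j'\to q'$ strongly in $L^2_{loc}$. By continuity of $D$,
$$D(S_j^t(x,y))\to\tfrac12\big(q(t+1)-q(t)-\ell^2\big)=\tfrac12q'(t).$$
Bounded convergence shows that $(D_j-D)\circ S_j^t\to0$ in $L^1(K\times[0,1])$ for every compact $K\subset\mathbb R^{2n}$. Invariance of the Liouville measure gives the second assertion. □

We introduce the locally Lipschitz functions
$$\beta(x,y)=\tfrac12\big(|x|^2+|y|^2-d(x,y)^2\big),\qquad H(x,y)=|x|^2+|y|^2,$$
and define $\beta_j$ from $d_j$ in the same way. Let $G_{x,y}$ be the bilinear form on $\mathbb R^2$ with matrix
$$\begin{pmatrix}|x|^2&\beta(x,y)\\ \beta(x,y)&|y|^2\end{pmatrix}.$$
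It is positive semidefinite by the triangle inequality.

**Lemma 4.4.** *One has $\beta(ax,y)=a\beta(x,y)$ for every real $a$. For each $(x,y)$ there is exactly one map $P=P_{x,y}:\mathbb R^2\to\mathbb R^n$ such that*
$$P(e_1)=x,\qquad P(e_2)=y,\qquad\beta(Pu,Pu')=G_{x,y}(u,u')\quad(u,u'\in\mathbb R^2).\tag{4.6}$$
*For $a+a'\ne0$ it is given by*
$$P(a,a')=(a+a')\,\Gamma\Big(x,y,\frac{a'}{a+a'}\Big).\tag{4.7}$$

**Proof.** The first variation formula gives $x\cdot\partial_x\beta_j=|x|^2+D_j$. By Lemma 4.3, $x\cdot\partial_x\beta=|x|^2+D=\beta$ in distributions. So $\beta$ is positively homogeneous of degree one in $x$.

Apply (2.1) to the points $tx$ and $-tx$, whose midpoint is $0$. The middle expression is
$$|z|^2-t\big(\beta(x,z)+\beta(-x,z)\big),$$
and it must stay bounded as $t\to\infty$. Hence $\beta$ is odd in $x$. This proves the first assertion. By symmetry, $\beta$ is also homogeneous in $y$.

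Identities (4.1) and (4.2) say that the map (4.7) satisfies (4.6) on the line $a+a'=1$. By homogeneity it does so on $\{a+a'\neq0\}$. There it preserves distances for the seminorm of $G_{x,y}$, so it extends continuously to $\mathbb R^2$.

Any solution of (4.6) preserves these distances and sends $0$ to $0$. Consider the closed set on which two solutions agree. Uniqueness of midpoints makes it stable under $(u,u')\mapsto(u+u')/2$. The second identity in (4.1) makes it stable under $(u,u')\mapsto2u'-u$. So it is an affine subspace containing $0,e_1,e_2$, and it equals $\mathbb R^2$. □

By uniqueness, the formula
$$(x,y)\cdot A=\big(P_{x,y}(Ae_1),\,P_{x,y}(Ae_2)\big)$$
defines a right action of $GL_2(\mathbb R)$ on $\mathbb R^{2n}$. Let $\phi_s(x,y)=(x_s,y_s)$ be the action of the rotation through the angle $s$. It commutes with dilations and preserves $H=\operatorname{tr}G_{x,y}$. It is free away from the origin, because
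$$d(x,x_s)^2+d(y,y_s)^2=(2-2\cos s)H(x,y).$$
It is locally Lipschitz in $(s,x,y)$. This follows from (4.7) for $|s|\leqslant\pi/6$, and by composition for all $s$.

**Lemma 4.5.** *The constant in Lemma 4.2 is $\lambda=1$.*

**Proof.** Write $d_x,d_y$ for the partial exterior derivatives, and put
$$\alpha=d_x\beta-d_y\beta=2d_x\beta-d\beta,\qquad\omega=d\alpha .$$
Define $\alpha_j,\omega_j$ likewise. On $\mathbb C^n$ let $\alpha_0=\operatorname{Im}\sum\bar z_k\,dz_k$ and $\omega_0=d\alpha_0$. Fix a nonzero $\varphi\in C_c^\infty(0,\infty)$ with $\varphi\geqslant0$, and put
$$I_0=\int_{\mathbb C^n}\varphi(|z|^2)\,\omega_0^n=2^nn!\int_{\mathbb R^{2n}}\varphi(|z|^2)\,dz>0 .$$

**Claim 1:** *$\alpha$ is a Whitney form, and $\big|\int\varphi(H)\,\omega^n\big|=\lambda^mI_0$.*

With $v=\log_xy$ we have $d_x\beta_j=d(|x|^2/2)+g_j(v,dx)$. Thus $\omega_j$ is twice the canonical symplectic form of the tangent bundle. In particular $\omega_j^n$ has constant sign, and $|\omega_j^n|=2^nn!\,d\mathrm{vol}_j\,dv$.

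The coefficients of $\omega_j$ are twice the mixed derivatives $\partial_y\partial_x\beta_j$. They are uniformly bounded, since $y\mapsto\log_xy$ is uniformly Lipschitz by (1.2). As $\beta_j\to\beta$ locally uniformly, $\alpha$ is a Whitney form, and $\omega_j^n\to\omega^n$ by (W3).

By Lemma 4.3, the functions
$$H_j:=|x|^2+\|x+v\|_{g_j}^2=2|x|^2+2D_j+d_j^2$$
converge to $H$ in $L^1_{loc}$. Their sublevel sets are uniformly bounded. Therefore
$$\Big|\int\varphi(H)\,\omega^n\Big|=\lim_j\,2^nn!\int\!\!\int_{T_x\mathbb M_j}\varphi\big(|x|^2+\|x+v\|_{g_j}^2\big)\,dv\,d\mathrm{vol}_j(x).$$
The inner integral is the same function of $|x|$ as in Euclidean space. The sphere of radius $r$ has area $|S^m|f_j(r)^m$, and $f_j\to\lambda r$. This proves the claim.

**Claim 2:** *The vector field $Z=\partial_s\phi_s|_{s=0}$ exists a.e., and $\alpha(Z)=H$ and $\iota_Z\omega=-dH$ a.e.*

The action of $GL_2(\mathbb R)$ is generated by the bi-Lipschitz maps
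$$(x,y)\mapsto(ax,y)\ \ (a\neq0),\qquad(x,y)\mapsto(y,x),\qquad N(x,y)=\big(x,\Gamma(x,y,\tfrac12)\big).$$
The first two multiply $\alpha$ by $a$ and by $-1$, since $\beta$ is homogeneous and symmetric.

For the third, let $w=\Gamma(x,y,\frac12)$. The function $x'\mapsto d(x',w)+d(w,y)-d(x',y)$ is nonnegative and vanishes at $x$. For a.e. $(x,y)$, the distance is differentiable at both $(x,y)$ and $(x,w)$. Its derivatives in the first variable at these two points then agree. Since $d(x,w)=d(x,y)/2$, we obtain
$$N^*d_x\beta=\tfrac12d_x\beta+\tfrac14d|x|^2 .$$
By (4.6), $\beta\circ N=\frac12(\beta+|x|^2)$. Hence $N^*\alpha=\frac12\alpha$. So every matrix multiplies $\alpha$ by its determinant, and $\phi_s^*\alpha=\alpha$.

The map $\hat\phi(s,x,y)=(s,\phi_s(x,y))$ is locally bi-Lipschitz. By Rademacher's theorem and the group law, $Z$ exists a.e. By (4.6),
$$\beta(x_s,y)=\beta(x,y)\cos s+|y|^2\sin s,\qquad\beta(x,y_s)=\beta(x,y)\cos s-|x|^2\sin s.$$
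Differentiating at $s=0$ gives $\alpha(Z)=H$.

Thus $\hat\phi^*\alpha=\alpha+H\,ds$ a.e. on $\mathbb R\times\mathbb R^{2n}$. By (W2), $\hat\phi^*\omega=\omega+dH\wedge ds$. Contraction with $\partial_s$ gives $\phi_s^*(\iota_Z\omega)=-dH=-\phi_s^*dH$, which proves the claim.

We now finish the proof. Take $\Phi$ from Lemma 2.3, and extend it to a positively homogeneous map $\mathbb R^{2n}\to\mathbb C^n$ with $|\Phi|^2=H$. Let $\alpha'=\Phi^*\alpha_0$ and $\omega'=d\alpha'=\Phi^*\omega_0$. Equivariance gives $\alpha'(Z)=H$ and $\iota_Z\omega'=-dH$ a.e. Put
$$\zeta=(\alpha-\alpha')\wedge\sum_{k=0}^{n-1}\omega^k\wedge(\omega')^{n-1-k},\qquad\text{so that}\quad d\zeta=\omega^n-(\omega')^n .$$
Both $dH$ and $\alpha-\alpha'$ vanish on $Z$, and the contractions of $\omega$ and $\omega'$ with $Z$ equal $-dH$. Hence $\iota_Z(dH\wedge\zeta)=0$. This form has top degree and $Z\neq0$ a.e., so $dH\wedge\zeta=0$.

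Applying (W1) to $\varphi(H)\zeta$, and then the degree formula for Lipschitz maps, we find
$$\int\varphi(H)\,\omega^n=\int\Phi^*\big(\varphi(|z|^2)\,\omega_0^n\big)=\deg\Phi\cdot I_0=\pm I_0 .$$
Comparison with Claim 1 gives $\lambda=1$. □

**Proof of Theorem 4.1.** The lemmas apply to every subsequence of a stationary sequence. So the theorem holds for stationary sequences, and for them $Q_j(1)\to Q_*$. It remains to show that every admissible sequence is stationary.

Choose integers $N_j\to\infty$ with $N_j^{2N_j}<\sigma_1T_j$. By Proposition 3.2, $Q_j$ is nonincreasing on $(0,\sigma_1T_j)$ and takes values in $(0,Q_*]$ there. So it drops by at most $Q_*/N_j$ on one of the intervals
$$[N_j^{2i},N_j^{2i+2}],\qquad0\leqslant i<N_j.$$
For that $i$, divide all distances in $\mathbb M_j$ by $s_j=N_j^{2i+1}$. By Remark 3.3, the rescaled sequence is admissible and stationary. Hence $Q_j(s_j)\to Q_*$.

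Since $s_j\to\infty$, every fixed $k$ satisfies $Q_j(s_j)\leqslant Q_j(k)\leqslant Q_*$ for large $j$. The original sequence is therefore stationary. □

## 5. Rigidity and the tolerance of the Broyden update

**Proof of Theorem 1.3.** Suppose the theorem fails. After scaling to $s=1$, there is an admissible sequence each of whose terms violates one of the two inequalities. By Theorem 4.1, the volume inequality holds for large $j$. We pass to a limit $(d,\Gamma)$ and show that $d$ is Euclidean.

For any $z\in\mathbb R^n$, the sequence $(\mathbb M_j,z)$ is also admissible. Theorem 4.1, applied with these base points, gives
$$d\big(z,\Gamma(x,y,t)\big)^2=(1-t)\,d(z,x)^2+t\,d(z,y)^2-t(1-t)\,d(x,y)^2.$$
Subtracting this from (4.2), we get
$$\beta\big(z,\Gamma(x,y,t)\big)=(1-t)\beta(z,x)+t\beta(z,y).\tag{5.1}$$

The map $x\mapsto\beta(\cdot,x)$ is injective, because
$$d(x,y)^2=\beta(x,x)-2\beta(x,y)+\beta(y,y).$$
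Its image contains the zero function and is closed under affine combinations by (5.1). So the image is a vector space. For the linear structure induced from it, $\beta$ is an inner product whose distance is $d$. This inner product space is homeomorphic to $\mathbb R^n$, so it has dimension $n$.

Finally, $d_j\to d$ uniformly on $\{|x|\leqslant1\}$, which is the unit ball about $0$ for all these metrics. Hence $d_{GH}(\mathbb B(o_j,1),\mathbb B^n(1))\to0$, a contradiction. □

**Proof of Theorem 1.2.** Euclidean space satisfies the assumption with $\sigma_1=\sigma_2=1$. Conversely, let the assumption hold. If $i_{\mathbb M}(\bar p)$ were finite, Lemma 2.1 with $a=i_{\mathbb M}(\bar p)$ would give a contradiction. So the assumption applies at every $p$, and the same argument gives $i_{\mathbb M}(p)=\infty$ everywhere.

Thus $(\mathbb M,\bar p)$ has property $(A_R)$ for all $R$. By Theorem 1.3, each $\mathbb B(\bar p,s)$ is at Gromov-Hausdorff distance zero from $\mathbb B^n(s)$, and hence isometric to it. So $\mathbb M$ is flat, and the diffeomorphism $\exp_{\bar p}$ is an isometry. □

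We return to (1.1). Let $\sigma_1(R)\geqslant0$ and $\sigma_2(R)$ be the best constants in $(A_R)$ at $\bar p$, and define
$$\operatorname{tol}(R)=\frac{\sigma_1(R)}{1+\sigma_2(R)} .$$
This function is nonincreasing. It tends to $1/2$ as $R\to0$, and it equals $1/2$ identically on $\mathbb R^n$.

**Corollary 5.1.** *For all $n\geqslant2$ and $\varepsilon,\delta>0$ there is $L$ such that, on every $\mathbb M$ of dimension $n$,*
$$d_{GH}\big(\mathbb B(\bar p,s),\mathbb B^n(s)\big)>\varepsilon s\quad\Longrightarrow\quad\operatorname{tol}(Ls)<\delta .$$
*In particular, $\operatorname{tol}(R)\to0$ as $R\to\infty$ unless $\mathbb M$ is isometric to $\mathbb R^n$.*

**Proof.** If $\operatorname{tol}(R)\geqslant\delta$, then $(A_R)$ holds with $\sigma_1=\delta$ and $\sigma_2=1/\delta$. Apply Theorems 1.3 and 1.2. □

For Hadamard manifolds, an elementary comparison argument identifies the slowest possible decay. It also shows that Theorem 1.2 needs the constants to be uniform in the base point.

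**Proposition 5.2.** (i) *On every non-flat Hadamard manifold, $\operatorname{tol}(R)=O(1/R)$.*

(ii) *In every dimension $n\geqslant2$ there is a non-flat Hadamard manifold on which (1.2) holds for all $p,u,v$, with $\sigma_1=1$ and $\sigma_2=e^2(2+d(p,\bar p))$. On it, $\operatorname{tol}(R)\geqslant1/(1+e^2(2+R))$.*

**Proof.** On a Hadamard manifold $\sigma_1(R)=1$, and the norm of a Jacobi field is convex.

(i) Choose a unit-speed geodesic $\gamma$ with $\int_0^1\operatorname{Ric}(\gamma',\gamma')\,dt=-(a+a^2)$ for some $a>0$. For $t>1$, let $U\geqslant0$ be the shape operator along $\gamma$ of the spheres centered at $\gamma(-t)$. By the Riccati equation, $u=\operatorname{tr}U$ satisfies
$$u'\geqslant-u^2-\operatorname{Ric}(\gamma',\gamma').$$
Hence $u(t_0)\geqslant a$ for some $t_0\in[0,1]$.

Take the normal Jacobi field $J$ with $J(-t)=0$ and $\|J'(-t)\|=1$ for which $J(t_0)$ is a top eigenvector of $U(t_0)$. Then $\|J(t_0)\|\geqslant t$ and $\|J\|'(t_0)\geqslant at/m$. By convexity, $\|J(t)\|\geqslant at(t-1)/m$. So the differential of $\exp_{\gamma(-t)}$ has norm at least $a(t-1)/(2m)$ at a vector of length $2t$. Taking $t=R/3$ with $R$ large proves (i).

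(ii) Take a complete rotationally symmetric plane with center $\bar p$, whose curvature $K\not\equiv0$ satisfies $-1\leqslant K\leqslant0$ and vanishes outside the unit disc. Along a unit-speed geodesic from $p$, let $J''=|K|J$ with $J(0)=0$ and $J'(0)=1$.

If the geodesic misses the disc, then $J(t)=t$. Otherwise it meets the disc only during an interval $[t_0,t_0+2]$ with $0\leqslant t_0\leqslant d(p,\bar p)+1$. On this interval $(J+J')'\leqslant J+J'$, and outside it $J''=0$. Hence $J'\leqslant e^2(1+t_0)$ everywhere, and $J(t)\leqslant e^2(2+d(p,\bar p))\,t$. This bounds the differential of $\exp_p$ as required. For $n>2$, take the product with $\mathbb R^{n-2}$. □
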